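# How Many Clusters Does a Nearest Neighbor Graph Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Block approximations of a $t$ nearest neighbor graph store one weight for each pair of clusters, together with a mask that lists the edges. We ask how many clusters are needed before the mask can be discarded, for $m$ points in a fixed dimension $d$. For small relative Frobenius error, the answer is $\Theta(m/t)$ for every point set. For small multiplicative error in all cuts, or in the whole Laplacian quadratic form, the worst-case answer is $\Theta(m/t^{1/q})$, where $q=\lfloor d/2\rfloor+1$ and $m\ge t^{1+1/q}$. In the plane this is $\Theta(m/\sqrt t)$. If each cluster is allowed rank $r\le t$ and $m$ is large, the answer becomes $m/(t^{1/q}r^{2-1/q})$, up to a factor $O(\log 2t)$. As a consequence, once its vertices are reordered, every such graph has a spectral approximation described by $O(m/t^{1/q})$ numbers.

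**Index Terms**—Nearest neighbor graph, clustered low-rank approximation, spectral approximation, graph partition, shallow cutting

## 1 Introduction

A $t$ nearest neighbor ($t$-NN) graph on $m$ points has about $mt$ edges. Shao, Wu and Fu [1] compress it by dividing the points into $k$ clusters. They replace each diagonal block by a matrix of rank $r$, and each off-diagonal block by $a_{ij}\Lambda_{ij}$, where $a_{ij}$ is a scalar and $\Lambda_{ij}$ is the 0-1 pattern of the block.

The mask $\Lambda$ still records every edge between clusters. It becomes unnecessary when all clusters are single points, but then nothing has been compressed. *How many clusters are needed before the mask can be discarded?* We study this question for the symmetrized graph used in spectral clustering.

**Definition 1.** *Let $X\subset\mathbb R^d$ consist of $m>t\ge1$ points with distinct pairwise distances. For $x\in X$, fix a closed ball $B_x$, with center $x$ and radius $\rho_x$, that has $x$ and its $t$ nearest neighbors in its interior and contains no other point of $X$. Put*
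$$\Gamma(x)=\{y\in X: y\in B_x\text{ or }x\in B_y\}.$$
*The $t$-NN graph has weights $W_{xy}=w(x,y)$ for $y\in\Gamma(x)$, and $W_{xy}=0$ otherwise. Here either $w\equiv1$, or $w(x,y)=\exp(-\|x-y\|^2/(\gamma_x\gamma_y))$ for arbitrary bandwidths $\gamma_x>0$.*

This covers fixed and self-tuning [2] bandwidths. The loops $W_{xx}=1$ affect neither the cuts nor the Laplacian quadratic form. We assume that the degrees $D_x=\sum_yW_{xy}$ satisfy $D_x\ge\kappa t$ for a constant $\kappa>0$. This is automatic for unweighted graphs. Implied constants depend only on $d$, $\kappa$ and the accuracy $\varepsilon\in(0,1)$.

Write $q=\lfloor d/2\rfloor+1$. Our contributions are as follows.

- *First*, every $t$-NN graph has a partition into $O(m/t^{1/q})$ clusters for which averaging each block preserves the Laplacian quadratic form within a factor $1\pm\varepsilon$. Theorem 2 gives the bound for every rank $r$.
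- *Second*, for relative Frobenius error, the measure used in [1], $\Theta(m/t)$ clusters are necessary and sufficient for every $t$-NN graph (Theorem 3).
- *Finally*, the first bound is optimal for $m\ge t^{1+1/q}$. This remains true if only cuts must be preserved and each cluster is allowed any fixed rank. For growing rank, our bounds match within a logarithmic factor (Theorem 4).

## 2 Related Work

Clustered low-rank approximation was developed for graphs by Savas and Dhillon [3] and for kernel matrices by Si, Hsieh and Dhillon [4]. Like [1], these papers give additive error bounds. Riondato et al. [5] approximate the best block-constant summary of a given size. Our question concerns the size that is required, and we are not aware of earlier bounds on it for $t$-NN graphs.

The closest structural results are the regularity lemmas for graphs of bounded VC-dimension [6], [7], which group vertices with similar neighborhoods. We use the argument of [7], based on Haussler's packing theorem [8], inside each cluster. Applied to the whole graph, these lemmas permit $\varepsilon m^2$ wrong entries, which exceeds the number of edges when $t\ll m$. Our error is relative to each individual cut.

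Graph coarsening preserves the quadratic form on a chosen low-dimensional subspace [9]. Spectral sparsification preserves it on all vectors with $O(m)$ edges [10], and this is space-optimal for general graphs [11]. We obtain the guarantee on all vectors from a block matrix that has $o(m)$ nonzero blocks as $t\to\infty$.

Our proofs borrow several further ideas. Bounded overlap of neighbor balls is from [12], and our dyadic cells resemble those of [13]. We use Matoušek's shallow cuttings [14], with the standard device of adding a coordinate to superimpose two families of hyperplanes. Local singular vectors are used as approximation spaces in multiscale finite elements [15]. The lower bound uses the neighborliness of the moment curve [16], and a passage from cuts to matrix entries in the spirit of [11].

## 3 Framework

### 3.1 Graph Representation

For a symmetric matrix $A$, let $\mathcal E_A(f)=\frac12\sum_{x,y}A_{xy}(f_x-f_y)^2$.

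**Definition 2.** *A symmetric matrix $\hat W$ is an $\varepsilon$-spectral approximation of $W$ if $|\mathcal E_{\hat W}(f)-\mathcal E_W(f)|\le\varepsilon\mathcal E_W(f)$ for all $f\in\mathbb R^X$. It is an $\varepsilon$-cut approximation if this holds for all $f\in\{0,1\}^X$.*

**Definition 3.** *A symmetric real matrix is $(k,r)$-clustered if $X$ has a partition into at most $k$ clusters such that the rows indexed by any one cluster span a space of dimension at most $r$.*

Equivalently, the matrix is $\Phi S\Phi^\top$, where $\Phi$ is block diagonal with at most $r$ columns per block. This is the format of [3], [4]. Block-constant matrices are $(k,1)$-clustered. A symmetric matrix in the format of [1], with the mask removed, is $(k,r+1)$-clustered.

All our bounds are expressed through
$$u=\max\Big\{1,\ \min\Big\{\Big(\frac tr\Big)^{1/q},\ \frac m{rt}\Big\}\Big\},\qquad K(r)=1+\frac m{rt}\,u^{q-1}.\tag{1}$$
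In particular, $K(1)=\Theta(\min\{m/t^{1/q},(m/t)^q\})$. If $r\le t$ and $m\ge rt(t/r)^{1/q}$, then $K(r)=\Theta(m/(t^{1/q}r^{2-1/q}))$.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $X_i$, $m_i$ | The $i$th cluster and its size |
| $\Gamma(S)$ | Union of $\Gamma(x)$ over $x\in S$ |
| $A(S,S')$ | Sum of $A_{xy}$ over $x\in S$, $y\in S'$ |
| $A_x$ | Row $x$ of the matrix $A$ |
| $D$, $P$ | $\mathrm{diag}(D_x)$ and $D^{-1}W$ |
| $\bar W$ | Block average, equal to $W(X_i,X_j)/(m_im_j)$ on $X_i\times X_j$ |

### 3.2 Approximation on a Given Partition

For a cluster $X_i$, define $\mu_i(y)=\sum_{x\in X_i}W_{xy}$ on $\Gamma(X_i)$. The rows of $P$ indexed by $X_i$ give an operator between weighted spaces,
$$P_i:\ell^2(\Gamma(X_i),\mu_i)\to\ell^2(X_i,D).$$
It is a contraction by Jensen's inequality. Both $P_i$ and its adjoint map $\mathbf 1$ to $\mathbf 1$, so the constants are singular vectors with singular value $1$.

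**Algorithm 1. Approximation by Local Singular Vectors**

**Input:** The graph $W$, a partition of $X$, and a threshold $\eta\in(0,1/4]$.

1. Let $V_i$ be the span of the left singular vectors of $P_i$ with singular value at least $\eta$.
2. Let $\Pi$ be the orthogonal projection of $\ell^2(X,D)$ onto $\bigoplus_iV_i$.

**Output:** $\hat W=\Pi^\top W\Pi$.

We will see that the output is accurate for every partition, and that $\dim V_i=O(|\Gamma(X_i)|/t)$ for fixed $\eta$. The geometric task is therefore to find few clusters with small neighborhoods.

## 4 Theoretical Analysis

We use three published results.

**Fact A (shallow cuttings [14]).** *Given $n$ nonvertical hyperplanes in $\mathbb R^p$ and $\ell\ge1$, the points with at most $\ell$ hyperplanes below them can be covered by $O_p(1+(n/\ell)^{\lfloor p/2\rfloor})$ closed, possibly unbounded simplices. The interior of each simplex meets at most $\ell$ of the hyperplanes.*

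**Fact B (packing [8]).** *For $0<\theta<1$, the subsets cut from $n$ points in $\mathbb R^p$ by halfspaces can be divided into $O_p(\theta^{-p-1})$ classes, so that two subsets in one class differ in at most $\theta n$ points.*

**Fact C (sparsification [10]).** *A nonnegatively weighted graph on $k$ vertices has a reweighted subgraph with $O(k/\varepsilon^2)$ edges that is an $\varepsilon$-spectral approximation of it.*

### 4.1 Size of the Partition

Constants in this subsection depend only on $d$.

**Theorem 1.** *For each integer $r\ge1$, the set $X$ has a partition into $O(K(r))$ clusters with $|\Gamma(X_i)|=O(rt)$.*

We first reduce the problem to groups of limited size. The following lemma is essentially from [12].

**Lemma 1.** *Every point of $\mathbb R^d$ lies in $O(t)$ of the balls $B_x$. Hence $|\Gamma(x)|\le\Delta$ for all $x$, where $\Delta=\Theta(t)$. Also, a cube of side $\ell$ meets $O(t)$ of the balls with radius at least $\ell/12$.*

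*Proof.* Cover space by $O(1)$ cones with apex $z$ and angular diameter at most $\pi/3$. In one cone, consider the centers of the balls containing $z$, and let $x$ be the farthest from $z$. Every such center $x'$ satisfies $\|x-x'\|\le\|x-z\|\le\rho_x$. There are therefore at most $t+1$ of them.

For the last assertion, each ball in question contains a ball of radius $\ell/12$ lying in the concentric cube of side $2\ell$. Compare volumes, using the first assertion. □

**Lemma 2.** *For every $b\ge t$, there is a set $X_0$ of $O(tm/b)$ vertices such that $X\setminus X_0$ splits into $O(1+m/b)$ groups $S$, each with $|\Gamma(S)|=O(b)$.*

*Proof.* For $\omega\in\{0,1\}^d$, consider the shifted dyadic system of cubes
$$2^j\big([0,1)^d+z+(-1)^j\omega/3\big),\qquad j\in\mathbb Z,\ z\in\mathbb Z^d.$$
Two cubes of one system are nested or disjoint. Let $\ell_x$ be the power of two in $(6\rho_x,12\rho_x]$. In each coordinate, the endpoints of the two grids of side $\ell_x$ are at distance at least $\ell_x/3>2\rho_x$ from each other. So in some system, $B_x$ lies in a single cube $Q_x$ of side $\ell_x$. Assign $x$ to one such system.

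Now fix a system. For *every* $y\in X$, mark the at most $2^d$ cubes of side $\ell_y$ that meet $B_y$. Marks are counted with multiplicity and are initially free. While some cube contains at least $b$ free marks, select such a cube of smallest side, and declare the marks it contains used. At most $2^dm/b$ cubes are selected.

The *cell* of a selected cube $Q$ is $Q$ minus the selected cubes strictly inside it. The complement of all selected cubes is one further cell.

Each cell meets $O(b)$ balls. Indeed, a ball meeting the cell of $Q$ has a mark that meets this cell. By Lemma 1, this mark contains $Q$ for only $O(t)$ balls. Otherwise the mark lies in one of the $2^d$ children of $Q$, and in no selected cube strictly inside $Q$. It was thus free just before $Q$ was selected, when each child held fewer than $b$ free marks. Marks meeting the outer cell remain free at the end. They lie in at most $2^d$ sufficiently large cubes, so there are fewer than $2^db$ of them.

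Put a vertex $x$ assigned to this system into $X_0$ if $B_x$ meets a selected cube strictly inside $Q_x$. By Lemma 1, each selected cube accounts for $O(t)$ such vertices.

For any other assigned vertex $x$, every selected cube meeting $B_x$ contains $Q_x$. Hence $B_x$ lies in one cell. Group these vertices by cell. If $y\in\Gamma(x)$, then $B_y$ meets $B_x$, so it meets that cell. Each group therefore has $|\Gamma(S)|=O(b)$. Repeating this for all $2^d$ systems proves the lemma. □

*Proof of Theorem 1.* Let $b=rtu$. We claim that any $S\subseteq X$ with $|\Gamma(S)|=O(b)$ splits into $O(u^q)$ clusters of the required kind.

Use coordinates $(z,a,s)\in\mathbb R^d\times\mathbb R\times\mathbb R$, with $s$ vertical. Lift $x\in S$ to
$$x^*=(x,\ \rho_x^2,\ -\|x\|^2).$$
Associate two hyperplanes with each $y\in\Gamma(S)$:
$$s=\|y\|^2-2\langle z,y\rangle-a,\qquad s=\|y\|^2-2\langle z,y\rangle-\rho_y^2.$$
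The first is below $x^*$ exactly when $y\in B_x$. The second is below $x^*$ exactly when $x\in B_y$. No lifted point lies on a hyperplane, so we may perturb the hyperplanes into general position.

Each $x^*$ has at most $2\Delta$ hyperplanes below it. Apply Fact A with $\ell=2\Delta r$. Since $\lfloor(d+2)/2\rfloor=q$, it gives $O(u^q)$ simplices. Assign each $x$ to a simplex containing $x^*$.

If $x,x'$ share a simplex and $y\in\Gamma(x')\setminus\Gamma(x)$, then a hyperplane of $y$ strictly separates their lifts. It therefore meets the interior of the simplex. Each cluster thus has at most $\Delta+\ell=O(rt)$ neighbors, which proves the claim.

If $m\le b$, apply the claim to $X$. In this case $u=1$ or $u=m/(rt)$, so $u^q\le K(r)$.

If $m>b$, then (1) gives $t/r\le u^q$. Apply the claim to the $O(m/b)$ groups of Lemma 2, obtaining $O(mu^q/b)=O(K(r))$ clusters. Divide $X_0$ into as few clusters of size at most $r$ as possible. Each has at most $r\Delta$ neighbors, and their number is
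$$O\Big(1+\frac m{r^2u}\Big)=O\Big(1+\frac m{rt}\cdot\frac{t/r}{u}\Big)=O(K(r)).\qquad\square$$

### 4.2 Spectral Error Bound

**Theorem 2.** *For every $r\ge1$, every $t$-NN graph has an $(O(K(r)),r)$-clustered $\varepsilon$-spectral approximation. For $r=1$, it can be taken to be a block average $\bar W$.*

We need one lemma on Algorithm 1 and one on refining clusters.

**Lemma 3.** *For every partition, Algorithm 1 returns a $20\eta$-spectral approximation, and $\dim V_i\le|\Gamma(X_i)|/(\kappa t\eta^2)$.*

*Proof.* Since $0\le W_{xy}\le1$, the squared singular values of $P_i$ sum to
$$\sum_{y\in\Gamma(X_i)}\sum_{x\in X_i}\frac{W_{xy}^2}{D_x\mu_i(y)}\le\frac{|\Gamma(X_i)|}{\kappa t}.$$
This proves the dimension bound.

In the rest of the proof, unmarked norms and inner products have weight $D$. Write $\mathcal E(f)=\mathcal E_W(f)=\langle f,(I-P)f\rangle$. The operator $P$ is self-adjoint, with spectrum in $[-1,1]$.

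Let $\Pi_i$ be the projection onto $V_i$. Expanding $f$ in right singular vectors of $P_i$ gives
$$\|(I-\Pi_i)P_if\|^2\le\frac{\eta^2}{1-\eta^2}\big(\|f\|_{\mu_i}^2-\|P_if\|^2\big).$$
Sum over $i$. Since $\sum_i\mu_i(y)=D_y$ and $I-P^2\preceq2(I-P)$, we obtain
$$\|(I-\Pi)Pf\|\le2\eta\sqrt{\mathcal E(f)}\qquad\text{for all }f.\tag{2}$$
Let $g=(I-\Pi)f$. Then
$$\|g\|\le\|f-Pf\|+\|(I-\Pi)Pf\|\le(\sqrt2+2\eta)\sqrt{\mathcal E(f)}\le2\sqrt{\mathcal E(f)},$$
and so $\mathcal E(g)\le2\|g\|^2\le8\mathcal E(f)$.

Because $\Pi\mathbf1=\mathbf1$ and $\Pi^\top D=D\Pi$, the matrices $\hat W$ and $W$ have equal row sums. Therefore
$$\mathcal E_{\hat W}(f)-\mathcal E(f)=\langle f,Pf\rangle-\langle\Pi f,P\Pi f\rangle=2\langle g,Pf\rangle-\langle g,Pg\rangle.$$
Since $g=(I-\Pi)g$, we can apply (2) to both terms. The absolute value is at most $(8+4\sqrt8)\eta\,\mathcal E(f)\le20\eta\,\mathcal E(f)$. □

**Lemma 4.** *If $|\Gamma(S)|\le Ct$ and $\delta>0$, then $S$ splits into $O_{d,C,\delta}(1)$ classes within which $\|W_x-W_{x'}\|_1\le\delta t$.*

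*Proof.* Let $J=\lceil2C/\delta\rceil$. Associate with $x\in S$ the following $J+2$ subsets of $\Gamma(S)$:
$$\{y:y\in B_x\},\qquad\{y:x\in B_y\},\qquad\{y:w(x,y)\ge j/J\}\quad(1\le j\le J).$$
Each is cut out by a halfspace after the lifting $y\mapsto(y,\|y\|^2,\rho_y^2,\gamma_y)$, where the last coordinate is omitted if $w\equiv1$. By Fact B and a common refinement, boundedly many classes suffice to make corresponding subsets differ in at most $\delta t/6$ points.

For $x,x'$ in one class, $\Gamma(x)$ and $\Gamma(x')$ then differ in at most $\delta t/3$ points. Rounding $w$ down to a multiple of $1/J$ shows that
$$\sum_{y\in\Gamma(S)}|w(x,y)-w(x',y)|\le Ct/J+\delta t/6\le2\delta t/3.$$
Adding the two errors proves the lemma. □

*Proof of Theorem 2.* Set $\eta=\varepsilon/60$ and $\alpha=\eta^2/5$.

First let $r=1$. Refine the partition of Theorem 1 by Lemma 4, with $\delta=\alpha\kappa$. There are still $O(K(1))$ clusters. Within each of them,
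$$|D_x-D_{x'}|\le\alpha D_x,\qquad\|p_x-p_{x'}\|_1\le2\alpha,\qquad\text{where }p_x=W_x/D_x.$$
The vector $\bar p=\mu_i/\sum_{x\in X_i}D_x$ is a convex combination of the $p_x$ with $x\in X_i$, so $\|p_x-\bar p\|_1\le2\alpha$. If $f$ is orthogonal to $\mathbf1$ in $\ell^2(\mu_i)$, the Cauchy–Schwarz inequality gives
$$(P_if)(x)^2=\Big(\sum_y(p_x(y)-\bar p(y))f_y\Big)^2\le2\alpha\sum_y(p_x(y)+\bar p(y))f_y^2.$$
Multiplying by $D_x$ and summing yields $\|P_if\|_D^2\le4\alpha\|f\|_{\mu_i}^2$. As $4\alpha<\eta^2$, the space $V_i$ consists of the constants alone.

Let $\bar D_i$ be the mean degree in $X_i$. On $X_i\times X_j$, the output of Algorithm 1 is now
$$\hat W_{xy}=\frac{D_x}{\bar D_i}\frac{D_y}{\bar D_j}\,\bar W_{xy}.$$
Both matrices are nonnegative, and $(1-\alpha)^2\hat W_{xy}\le\bar W_{xy}\le(1+\alpha)^2\hat W_{xy}$. By Lemma 3, $\hat W$ is an $(\varepsilon/3)$-spectral approximation. Hence $\bar W$ is an $\varepsilon$-spectral approximation.

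For general rank, Theorem 1 and Lemma 3 give an $(O(K(r')),r_0r')$-clustered approximation for every $r'\ge1$, where $r_0$ is a constant integer. If $r\ge r_0$, take $r'=\lfloor r/r_0\rfloor$. Otherwise use the case $r=1$. Changing $r$ by a bounded factor changes $K(r)$ by a bounded factor, so both choices use $O(K(r))$ clusters. □

**Remarks.** Nothing is assumed about the distribution of the points or about eigenvalue gaps. By the min-max principle, every Laplacian eigenvalue is preserved within a factor $1\pm\varepsilon$, however small it is. The same holds when both Laplacians are normalized by $D$.

### 4.3 Frobenius Error Bound

**Theorem 3.** *Every $t$-NN graph has a partition into $O(m/t)$ clusters with $\|W-\bar W\|_F\le\varepsilon\|W\|_F$. Conversely, every $(k,r)$-clustered $\hat W$ with $\|W-\hat W\|_F\le\frac12\|W\|_F$ has $kr=\Omega(m/t)$.*

*Proof.* By Lemma 1, $\|W\|_F^2\ge\sum_xD_x^2/\Delta=\Omega(mt)$ and $\|W\|_2\le\Delta$.

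Apply Lemma 2 with $b=t/\delta$, for a small constant $\delta$. Refine its groups by Lemma 4 with the same $\delta$, and keep $X_0$ as one cluster. Let $R$ be the orthogonal projection that averages uniformly over each cluster. All entries of $W-RW$ lie in $[-1,1]$, and averaging the rows in $X_0$ does not increase the norm of their residual beyond that of the rows themselves. Therefore
$$\|W-RW\|_F^2\le\delta tm+\Delta|X_0|=O_d(\delta mt).$$
Also $\bar W=RWR$ and $\|W-RWR\|_F\le2\|W-RW\|_F$. A sufficiently small $\delta$ gives the first assertion.

A $(k,r)$-clustered matrix has rank at most $kr$. By the Eckart–Young theorem, its squared error is at least $\|W\|_F^2-kr\Delta^2$. This gives the second assertion. □

### 4.4 Space Consumption

Most blocks of $\bar W$ can also be discarded. Let $c_{ij}=W(X_i,X_j)$, and let $\bar f_i$ and $v_i$ be the mean and variance of $f$ on $X_i$. Then
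$$\mathcal E_{\bar W}(f)=\sum_{i<j}c_{ij}(\bar f_i-\bar f_j)^2+\sum_iv_i\sum_jc_{ij}.$$
Apply Fact C to the graph on the clusters with weights $c_{ij}$, leaving each $c_{ii}$ unchanged. This preserves the first sum, and every degree $\sum_jc_{ij}$, within $1\pm\varepsilon$. We obtain a block-constant $3\varepsilon$-spectral approximation of $W$ with $O(K(1))$ nonzero blocks.

**TABLE 2. Numbers stored after reordering the vertices**

| Representation | Size | Guarantee |
|---|---|---|
| Masked blocks [1] | $O(k^2+mr+kr^2)$, plus the mask | Frobenius |
| Sparsifier [10] | $O(m)$ | Spectral |
| Sparsified block average | $O(m/t^{1/q})$ | Spectral |

The last representation consists of the cluster sizes and the nonzero blocks. If the original vertex order must be retained, it also needs one cluster label per vertex.

## 5 Worst-Case Instances

**Theorem 4.** *Let $\varepsilon\le1/(600q)$. For all $m>t\ge1$ and $r\ge1$, there is an unweighted $t$-NN graph on $m$ points in $\mathbb R^d$ for which every $(k,r)$-clustered $\varepsilon$-cut approximation satisfies*
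$$k=\Omega\Big(\frac{K(r)}{\min\{r^{q-1},\ \log_2(2u)\}}\Big).$$

### 5.1 Description of the Instances

Call a graph *probed* if it has distinguished vertices, called *probes*, and disjoint sets of other vertices, called *clumps*, with two properties:

- Each probe has at most $3t$ neighbors.
- Every edge leaving a clump ends at a probe.

A probe is *attached* to a clump if it has at least $t/(4q)$ neighbors there. The next lemma lets each probe choose $q$ clumps independently. A moment curve supplies $q-1$ of the choices. The last clump is one whose points select the probe as a neighbor.

**Lemma 5.** *Let $d\ge2$, $h=q-1$ and $t\ge2h$. Let $\mathcal T\subseteq\{1,\dots,U\}^q$ consist of $n\le t/2$ tuples $\tau=(\tau_0,\dots,\tau_h)$. There are $qU(t+1)$ points in $\mathbb R^d$ whose $t$-NN graph is probed, with clumps $C_{i,j}$ for $0\le i\le h$, $1\le j\le U$, and with one probe $x_\tau$ per tuple. The probe $x_\tau$ is attached to $C_{i,\tau_i}$ for every $i$.*

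*Proof.* We work in $\mathbb R^{2h}$, with first and last coordinate vectors $e_1$ and $e_{2h}$. Define
$$a_1=\tfrac12,\qquad a_{j+1}=a_j^3/8,\qquad o_j=a_j^2e_{2h},\qquad z_j=a_je_1+a_j^2e_{2h}\qquad(1\le j\le U).$$
These points have two properties.

(a) *Among the origin, the points $o_i$, and the points $z_i$ with $i\ne j$, the unique nearest to $z_j$ is $o_j$.* Its distance is $a_j$, and the origin and the other $o_i$ are clearly farther. For $i<j$, we have $a_i-a_j>a_j$. For $i>j$,
$$\|z_j-z_i\|^2=(a_j-a_i)^2\big(1+(a_i+a_j)^2\big)\ge a_j^2(1-a_j^2/4)(1+a_j^2)>a_j^2.$$

(b) *Each $o_j$ is strictly closer to the origin than to any $z_i$.* Indeed,
$$\|o_j-z_i\|^2-\|o_j\|^2=a_i^2(1+a_i^2-2a_j^2)>0.$$

For a tuple $\tau$, put $I_\tau=\{(i-1)U+\tau_i:1\le i\le h\}$, and expand
$$\pi_\tau(c)=\prod_{s\in I_\tau}(c-s)^2=c^{2h}+\sum_{l=0}^{2h-1}\beta_{\tau,l}c^l.$$
For small $\theta,\zeta\in(0,1)$ and $c=1,\dots,hU$, define
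$$x_\tau=a_{\tau_0}^2(-\theta\beta_{\tau,1},\dots,-\theta\beta_{\tau,2h-1},1),$$
$$y_c=\zeta(c,c^2,\dots,c^{2h-1},-\theta c^{2h}),\qquad y_c'=y_c-\tfrac12\zeta\theta e_{2h}.$$
As $\zeta\to0$ with everything else fixed,
$$\|x_\tau-y_c\|^2=\|x_\tau\|^2+2a_{\tau_0}^2\zeta\theta\big(\pi_\tau(c)-\beta_{\tau,0}\big)+O(\zeta^2).$$
The same formula holds for $y_c'$, with $\pi_\tau(c)+\frac12$ in place of $\pi_\tau(c)$. The polynomial $\pi_\tau$ vanishes on $I_\tau$ and is at least $1$ at all other integers. Thus, for small $\zeta$:

(c) *In order of distance from $x_\tau$, the sites $y_c$ with $c\in I_\tau$ come strictly before the sites $y_c'$ with $c\in I_\tau$. These come strictly before all remaining sites $y_c,y'_c$.*

Choose $\theta$ so small that the strict comparisons in (a) and (b) survive the replacement of $o_j$ by the probes with $\tau_0=j$. Then choose $\zeta$ so small that (c) holds, and that these comparisons also survive the replacement of the origin by the sites $y_c,y_c'$.

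Let $n_j$ be the number of tuples with $\tau_0=j$. The clump $C_{0,j}$ consists of $t+1-n_j$ points at $z_j$. For $i\ge1$ and $c=(i-1)U+j$, the clump $C_{i,j}$ has $t+1$ points, of which $\lfloor t/(2h)\rfloor$ are at $y_c$ and the rest are at $y_c'$. Including the probes, there are $qU(t+1)$ points. Perturb them so that all distances are distinct and all strict comparisons persist.

We now identify the $t$ nearest neighbors of each point.

- For $i\ge1$, the clump $C_{i,j}$ had diameter $\zeta\theta/2$ before the perturbation. For small $\zeta$, its distance to all other points was at least $\zeta$. Its points therefore select only each other.
- By (a), a point of $C_{0,j}$ selects the rest of its clump and exactly the $n_j$ probes with $\tau_0=j$. Each of these probes has $t+1-n_j\ge t/2$ neighbors in $C_{0,j}$.
- By (b) and (c), and since $n-1+h\lfloor t/(2h)\rfloor\le t$, the probe $x_\tau$ selects every point placed at a site $y_c$ with $c\in I_\tau$. It has at least $\lfloor t/(2h)\rfloor\ge t/(4q)$ neighbors in each $C_{i,\tau_i}$ with $i\ge1$.

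No edge joins two clumps, and each probe has at most $t+n+t\le3t$ neighbors. □

### 5.2 Analysis of the Instances

**Lemma 6.** *Let $\hat W$ be a $(k,r)$-clustered $\varepsilon$-cut approximation of an unweighted probed graph, with $\varepsilon\le1/(600q)$. At least half of the probes can be declared good, so that the good probes in any one cluster are attached to at most $c_0r$ clumps in total. Here $c_0=1024q^2$.*

*Proof.* Let $N$ be the number of probes. For a probe $x$ and a clump $C$, define $F_{xC}=W(\{x\},C)$ and $\hat F_{xC}=\hat W(\{x\},C)$.

Let $S$ be a set of probes and $S'$ a union of clumps. Every edge leaving $S$, $S'$ or $S\cup S'$ has a probe as an endpoint, so each of these cuts has size at most $3tN$. The identity
$$2W(S,S')=\mathrm{cut}(S)+\mathrm{cut}(S')-\mathrm{cut}(S\cup S')$$
holds for every symmetric matrix. Hence $|W(S,S')-\hat W(S,S')|\le\frac92\varepsilon tN$.

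Splitting the rows and columns by sign gives, for every sign vector $\sigma$ on the clumps,
$$\sum_x|\langle F_x-\hat F_x,\sigma\rangle|\le18\varepsilon tN.$$
Average over $\sigma$, using Khintchine's inequality $\mathbb E|\langle a,\sigma\rangle|\ge\|a\|_2/2$. This yields $\sum_x\|F_x-\hat F_x\|_2\le36\varepsilon tN$. At least half of the probes therefore satisfy
$$\|F_x-\hat F_x\|_2\le72\varepsilon t\le t/(8q).$$
Call these probes good.

The rows $\hat F_x$ in one cluster span a space of dimension at most $r$. Let $R$ be the orthogonal projection onto this space, and let $e_C$ be the coordinate vector of a clump $C$. If a good probe $x$ in the cluster is attached to $C$, then
$$\frac t{8q}\le\hat F_{xC}=\langle\hat F_x,Re_C\rangle\le4t\,\|Re_C\|_2.$$
Thus $\|Re_C\|_2^2\ge1/c_0$. Since $\sum_C\|Re_C\|_2^2\le r$, there are at most $c_0r$ such clumps. □

*Proof of Theorem 4.* Suppose first that $d=1$ or $u<8q$, so that $K(r)=O(1+m/(rt))$. If $m<4(t+1)$, the bound $k\ge1$ suffices. Otherwise take $M=\lfloor m/(t+1)\rfloor-1$ widely separated sets of $t+1$ points, and put the remaining points together far away. In each of the $M$ sets, designate one probe and one clump of $t$ points. Lemma 6 gives $k\ge M/(2c_0r)$. Together with $k\ge1$, this proves the bound.

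Now let $d\ge2$ and $u\ge8q$. Set
$$v=\lfloor u/(8q)\rfloor,\qquad U=rv,\qquad n=rv^q.$$
By (1), $u^q\le t/r$ and $u\le m/(rt)$. It follows that $t\ge2(q-1)$, $n\le t/2$ and $qU(t+1)\le m/4$. Also $n\le U^q$.

Say that a set of clumps *spans* a tuple $\tau$ if it includes $C_{i,\tau_i}$ for every $i$. Let
$$\lambda=\big\lceil\max\{e^2c_0^{q-1},\ \ln(3v)\}\big\rceil=O(\log_2(2u)).$$
We claim that there is a family $\mathcal T$ of $n$ tuples in which any $j\le c_0r$ clumps span at most $\lambda j$ tuples.

Choose $\mathcal T$ uniformly at random. Fix $j\ge1$ clumps, and put $\xi=j/(c_0r)\le1$. They span at most a fraction $(j/U)^q$ of all tuples, and $n(j/U)^q\le jc_0^{q-1}\xi$ because $q\ge2$. The probability that they span at least $\lambda j$ members of $\mathcal T$ is at most
$$\binom n{\lambda j}(j/U)^{q\lambda j}\le\Big(\frac{ec_0^{q-1}\xi}{\lambda}\Big)^{\lambda j}\le\xi^je^{-\lambda j}.$$
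There are at most $(eqU/j)^j\le(v/\xi)^j$ choices of the clumps. The total failure probability is at most $\sum_{j\ge1}3^{-j}<1$, which proves the claim.

Apply Lemma 5 to this family. Take $M=\lfloor m/(qU(t+1))\rfloor-1$ widely separated copies of the resulting point set. At least $t+1$ points remain, and we put them together far away. A final small perturbation removes any ties. The number of probes is
$$Mn=\Omega(mv^{q-1}/t)=\Omega(rK(r)).$$

Consider one cluster of an approximation. Suppose its good probes are attached to $j_l$ clumps in copy $l$. By Lemma 6, $\sum_lj_l\le c_0r$. The number of good probes in the cluster is therefore at most
$$\sum_l\min\{j_l^q,\lambda j_l\}\le\min\{(c_0r)^q,\lambda c_0r\}.$$
Since at least $Mn/2$ probes are good, the theorem follows. □

**Remarks.** Theorems 2 and 4 match up to constants when $r=O(1)$ and when $r=\Omega(t)$. In between they differ by a factor $O(\log 2u)$, and we have not determined the exact order there. For large $m$, the required total rank $kr$ is about $(m/t)(t/r)^{1-1/q}$. It falls to the Frobenius value $m/t$ only as $r$ approaches $t$.

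## 6 Conclusions

We determined how many clusters a $t$-NN graph needs when its blocks are stored without a mask. The answer is $\Theta(m/t)$ for Frobenius error. For cuts and spectra, the worst-case answer is $\Theta(\min\{m/t^{1/q},(m/t)^q\})$, with $q=\lfloor d/2\rfloor+1$. Thus, from dimension two onward, preserving all cuts can require polynomially more clusters, in $t$, than achieving small Frobenius error.

These are asymptotic statements in fixed dimension. The constants grow rapidly with $d$, the partitions are not those of $k$-means, and the hard instances use widely varying scales.
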